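# On the Points Omitted by $h+\lambda M$ for $\eta$-Monotone Operators

Claude

*Autonomous unpublished manuscript*

Let $h$ and $M$ be Lipschitz continuous $\eta$-monotone operators on an infinite-dimensional real Hilbert space $H$, where the kernel $\eta$ is strongly monotone and satisfies $\|\eta(x,y)\|\le L_\eta\|x-y\|$. Suppose that $M$ is strongly $\eta$-monotone with constant $r(R)$ on the ball of radius $R$, with $r$ continuous and nonincreasing. If $\int_0^\infty r=\infty$, then $h+\lambda M$ is onto for all $\lambda>0$. We show that below this threshold the failure of surjectivity can be prescribed. Let $\int_0^\infty r<\infty$, and let $P$ be a compact set or a closed subspace of infinite codimension. Then every closed set $\Omega\subset(0,\infty)\times P$ is, for suitable $h$, $M$ and $\eta$, exactly the set of pairs $(\lambda,p)$ for which $h(x)+\lambda M(x)=p$ has no solution. The kernel can be taken continuous and arbitrarily close to $x-y$ in relative error, but not uniformly continuous unless $\Omega$ is empty. For separable $H$, the sets of parameters $\lambda$ at which surjectivity fails are exactly the analytic sets. They are exactly the Borel sets if at most one point may be omitted for each $\lambda$.

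## 1. Introduction

The resolvent operator technique for variational inclusions rests on the range condition
$$(h+\lambda M)(H)=H,\quad\forall\lambda>0. \tag{1.1}$$
Minty [1] proved (1.1) for $h=I$ and maximal monotone $M$. Rockafellar [2] showed that the range of a maximal monotone operator has convex interior, so the set of points that it omits cannot be both nonempty and nowhere dense. Using the rectangularity condition of Brezis and Haraux [3], Bauschke et al. [4] and Bùi [5] obtained surjectivity of more general monotone sums. Further sufficient conditions are collected by Bùi and Combettes [6, Proposition 3.9].

Replacing $x-y$ by a kernel $\eta(x,y)$, Huang and Fang [7] and Fang et al. [8] made the range condition part of the definition of their operators. Liu, Ume, and Kang [9] allowed $h$ to be merely $\eta$-monotone. Assuming (1.1), they proved that $(h+\lambda M)^{-1}$ is single valued when $M$ is strictly $\eta$-monotone, and Lipschitz continuous when $M$ is strongly $\eta$-monotone and $\eta$ is Lipschitz.

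We study the gap between the strict and the strong class of [9]. Let $h$ and $M$ be Lipschitz continuous, and let the constant of strong $\eta$-monotonicity of $M$ on the ball of radius $R$ be $r(R)$. We prove the following results, whose terms are defined in Section 2.

1. If the kernel is regular and $\int_0^\infty r=\infty$, then (1.1) is automatic (Theorem 3.1).
2. If $\int_0^\infty r<\infty$ and $P$ is thin, then the subsets of $(0,\infty)\times P$ that occur as the set of unsolvable pairs $(\lambda,p)$ are exactly those closed in $(0,\infty)\times H$. This holds even for continuous kernels with $\|\eta(x,y)-(x-y)\|\le\varepsilon\|x-y\|$, the kernel being chosen together with the operators (Theorem 4.3). For example, the equation can be uniquely solvable for every pair $(\lambda,p)$ but one.
3. In the setting of the second result, with $H$ separable and infinite dimensional, the sets of $\lambda$ at which surjectivity fails are exactly the analytic sets (Theorem 5.1). In particular, they need not be Borel.

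The first result adapts the path-lifting argument of Hadamard's global inverse theorem; see [10]. The second is the main result. Its closest predecessors are the deleting homeomorphisms of Klee [11] and the deleting diffeomorphisms of Bessaga [12] and Dobrowolski [13], which remove points, compact sets or subspaces from an infinite-dimensional space. We borrow Bessaga's idea of placing the deleted points in the completion for a weaker metric. What is new, to our knowledge, is that the deleting maps can be almost monotone with any integrable modulus, and can form an affine family whose omitted set depends on the parameter in a prescribed way. The third result is analogous to Kaufman's theorem [14] that bounded analytic sets are point spectra of linear operators on separable Banach spaces.

Section 2 contains the definitions and two standard lemmas. Section 3 gives the positive results, and Section 4 the construction. In Section 5 we classify the exceptional parameters and return to the system of inclusions of [9].

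## 2. Preliminaries and Lemmas

Throughout, $H$ is a real Hilbert space and $I$ is its identity operator.

**Definition 2.1.** A kernel $\eta:H\times H\to H$ is called

(1) *regular* if there are constants $\sigma,L_\eta>0$ such that
$$\langle\eta(x,y),x-y\rangle\ge\sigma\|x-y\|^2,\qquad\|\eta(x,y)\|\le L_\eta\|x-y\|,\quad\forall x,y\in H;$$

(2) an *$\varepsilon$-kernel*, where $0<\varepsilon<1$, if it is continuous and
$$\eta(y,x)=-\eta(x,y),\qquad\|\eta(x,y)-(x-y)\|\le\varepsilon\|x-y\|,\quad\forall x,y\in H.$$

The inequalities in (1) are usually called strong monotonicity and Lipschitz continuity of the kernel. An $\varepsilon$-kernel is regular with $\sigma=1-\varepsilon$ and $L_\eta=1+\varepsilon$.

**Definition 2.2.** A *modulus* is a continuous nonincreasing function $r:[0,\infty)\to(0,\infty)$. An operator $M:H\to2^H$ is called

(1) *$\eta$-monotone* if $\langle u-v,\eta(x,y)\rangle\ge0$ whenever $u\in M(x)$ and $v\in M(y)$, and *strictly $\eta$-monotone* if, in addition, the inequality is strict for $x\ne y$;

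(2) *$\eta$-monotone with modulus $r$* if
$$\langle u-v,\eta(x,y)\rangle\ge r(\max\{\|x\|,\|y\|\})\|x-y\|^2,\quad\forall u\in M(x),\ v\in M(y);$$

(3) *strictly $H_{h,\eta}$-monotone*, as in [9], if it is strictly $\eta$-monotone and (1.1) holds.

A constant modulus gives strong $\eta$-monotonicity.

**Definition 2.3.** The *omitted set* of $h:H\to H$ and $M:H\to 2^H$ is
$$\Omega(h,M)=\{(\lambda,p)\in(0,\infty)\times H:\ p\notin(h+\lambda M)(H)\}.$$
Its projection $E(h,M)$ to $(0,\infty)$ is the *exceptional set*. A nonempty set $P\subset H$ is *thin* if there is an orthonormal sequence $\{e_k\}$ with $\sup_{p\in P}|\langle p,e_k\rangle|\to0$.

In infinite dimensions, nonempty compact sets, closed subspaces of infinite codimension, and sums of one set of each kind are thin. Thin sets are nowhere dense.

**Lemma 2.4.** *Let $A:H\to2^H$ be onto, let $B:H\to H$ be Lipschitz continuous, and let $c>0$. Suppose that $\|u-v\|\ge c\|x-y\|$ whenever $s\in[0,1]$, $u\in(A+sB)(x)$ and $v\in(A+sB)(y)$. Then $A+B$ is onto.*

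*Proof.* If $A+sB$ is onto, then its inverse $J$ is single valued and Lipschitz continuous with constant $1/c$. The inclusion $p\in(A+s'B)(x)$ is equivalent to $x=J(p-(s'-s)B(x))$. The contraction principle solves this when $|s'-s|\operatorname{Lip}(B)<c$. Finitely many such steps lead from $0$ to $1$. □

Let $\mathcal N=\mathbb N^{\mathbb N}$ be the Baire space. A subset of a Polish space is *analytic* if it is a continuous image of a closed subset of $\mathcal N$.

**Lemma 2.5** (see [15, Sections 13–15]). *The following statements hold in Polish spaces.*

(i) *Every Borel set is a continuous injective image of a closed subset of $\mathcal N$.*

(ii) *The image of a Borel set under a continuous map is analytic. It is Borel if the map is injective on that set.*

(iii) *Every uncountable Polish space contains an analytic set that is not Borel.*

## 3. The Properties of $\eta$-Monotone Operators with a Modulus

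In this section we work under the following assumption.

**(A)** The kernel $\eta$ is regular, $h:H\to H$ is Lipschitz continuous and $\eta$-monotone, $M:H\to2^H$ is $\eta$-monotone with modulus $r$, and $(I+\lambda_0M)(H)=H$ for some $\lambda_0>0$.

If $M:H\to H$ is Lipschitz continuous, the last condition holds for small $\lambda_0$ by the contraction principle.

**Theorem 3.1.** *Assume* (A).

(i) *Let $\lambda>0$, $p_0\in(h+\lambda M)(x_0)$ and $R>\|x_0\|$. If*
$$L_\eta\|p-p_0\|<\lambda\int_{\|x_0\|}^Rr(s)\,ds,$$
*then $p\in(h+\lambda M)(x)$ for exactly one $x\in H$, and $\|x\|\le R$.*

(ii) *The set $\Omega(h,M)$ is closed in $(0,\infty)\times H$, and $(\lambda,p)\mapsto(h+\lambda M)^{-1}(p)$ is continuous on its complement.*

(iii) *If $\int_0^\infty r=\infty$, then $M$ is strictly $H_{h,\eta}$-monotone and each resolvent $(h+\lambda M)^{-1}$ is Lipschitz continuous on bounded sets.*

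*Proof.* (i) Put $T=h+\lambda M$. For $\tau\ge0$, $u\in(T+\tau I)(x)$ and $v\in(T+\tau I)(y)$, pairing $u-v$ with $\eta(x,y)$ gives
$$L_\eta\|u-v\|\ge\big[\sigma\tau+\lambda r(\max\{\|x\|,\|y\|\})\big]\|x-y\|. \tag{3.1}$$
This proves uniqueness. The same inequality holds with $sh$ in place of $h$ for $s\ge0$. For $\tau>0$ we may therefore apply Lemma 2.4 with
$$A=\frac{\lambda}{\lambda_0}I+\lambda M,\qquad B=h+\Big(\tau-\frac{\lambda}{\lambda_0}\Big)I,\qquad c=\frac{\sigma}{L_\eta}\min\Big\{\tau,\frac{\lambda}{\lambda_0}\Big\}.$$
Thus $T+\tau I$ is onto and has a Lipschitz inverse. In particular, the graph of $T$ is closed.

For $s\in[0,1]$, let $x(s)$ solve $p_0+s(p-p_0)\in T(x)+\tau(x-x_0)$. Then $x(0)=x_0$, and $\varphi(s)=\|x(s)\|$ is Lipschitz continuous. By (3.1),
$$\lambda r(\varphi(s))|\varphi'(s)|\le L_\eta\|p-p_0\|\quad\text{for almost every }s.$$
Integration shows that $x_\tau=x(1)$ satisfies $\|x_\tau\|<R$. As $\tau\to0$, the points $p-\tau(x_\tau-x_0)\in T(x_\tau)$ tend to $p$. By (3.1), applied to $T$ itself, $x_\tau$ converges to some $x$ with $\|x\|\le R$. The graph is closed, so $p\in T(x)$.

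(ii) Let $p_1=h(x_0)+\lambda_1u_0$ with $u_0\in M(x_0)$. For $(\lambda,p)$ near $(\lambda_1,p_1)$, part (i) applies with $p_0=h(x_0)+\lambda u_0$ and $R=\|x_0\|+1$. The resulting solution satisfies $\lambda r(R)\|x-x_0\|\le L_\eta\|p-p_0\|$. Both assertions follow.

(iii) By (i), each resolvent is defined on $H$ and maps bounded sets to bounded sets. Now use (3.1) with $\tau=0$. □

The next theorem describes two situations in which a small set cannot be omitted. Its first case follows the classical uniform boundedness proof that monotone operators are locally bounded.

**Theorem 3.2.** *Assume* (A), *and suppose that either*

(a) *$\eta$ is uniformly continuous on $H\times H$, or*

(b) *$\dim H<\infty$ and $\eta$ is an $\varepsilon$-kernel.*

*If $h+\lambda M$ has dense range, then it is onto.*

*Proof.* The range $W$ of $T=h+\lambda M$ is dense, and it is open by Theorem 3.1. Suppose that $p\notin W$, and choose $p_k\in T(x_k)$ with $p_k\to p$. A bounded subsequence of $\{x_k\}$ would converge by (3.1), and closedness of the graph would give $p\in W$. Hence $\|x_k\|\to\infty$. For every $q\in T(x)$ we have
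$$\langle q-p_k,\eta(x_k,x)\rangle\le0. \tag{3.2}$$

(a) Put $w_k=\eta(x_k,0)$, so that $\|w_k\|\ge\sigma\|x_k\|\to\infty$. Subdividing the segment $[0,x]$ and using uniform continuity, we obtain $\sup_k\|\eta(x_k,x)-w_k\|<\infty$. By (3.2), $\sup_k\langle q-p_k,w_k\rangle<\infty$. Consequently the vectors
$$w_k'=\frac{w_k}{1+\|p_k-p\|\|w_k\|}$$
satisfy $\sup_k\langle q-p,w_k'\rangle<\infty$ for all $q\in W$. Every point of $H$ is the midpoint of two points of the dense open set $W$, so this holds for all $q\in H$. Since $\|w_k'\|\to\infty$, we contradict the uniform boundedness principle.

(b) We may assume that $x_k/\|x_k\|\to e$. Dividing (3.2) by $\|x_k\|$ and passing to the limit gives $\langle q-p,e\rangle\le\varepsilon\|q-p\|$ for all $q\in W$. This fails near $q=p+e$, contradicting density. □

## 4. Operators with a Prescribed Omitted Set

In this section, $P\subset H$ is a thin set and $r$ is a modulus with $\int_0^\infty r<\infty$. We first build monotone bijections $A_{\mu,t}$ which contain a bounded damping term of strength $t>0$. We then let $t$ depend on the point, so that it is forced to vanish exactly at the prescribed data.

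Since $Rr(R)\to0$ as $R\to\infty$, we can choose $R_0=0$ and $1\le R_1<R_2<\cdots\to\infty$ with
$$R_nr(R_n)+\int_{R_n}^\infty r(s)\,ds\le4^{-n},\quad\forall n\ge1.$$
Define
$$g(s)=\max\{s,1\}^{-2}+2r(0)\mathbf 1_{[0,R_1]}(s)+\sum_{n\ge1}2^{n+1}r(\max\{s,R_n\}).$$
This function is finite, nonincreasing, integrable on $[0,\infty)$ and constant on $[0,1]$. Moreover,
$$g(s)\ge2^nr(s),\quad\forall s\in[R_{n-1},R_n],\ n\ge1. \tag{4.1}$$
Put
$$G=\int_0^\infty g,\qquad\beta(s)=\frac1G\int_0^sg,\qquad\alpha(s)=\frac{\beta(s)}s,\qquad\alpha(0)=\frac{g(0)}G.$$
On any Hilbert space, write $b(x)=\alpha(\|x\|)x$.

**Lemma 4.1.** *The map $b$ is Lipschitz continuous and $\|b(x)\|=\beta(\|x\|)\le1$. Furthermore, $\alpha(0)/(1+s)\le\alpha(s)\le\alpha(0)$, and*
$$0\le\alpha(s)-\alpha(s')\le G(\beta(s')-\beta(s)),\quad 0\le s\le s', \tag{4.2}$$
$$\langle b(x)-b(x'),x-x'\rangle\ge G^{-1}g(R)\|x-x'\|^2,\quad\|x\|,\|x'\|\le R. \tag{4.3}$$

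*Proof.* The function $\beta$ is increasing, concave, bounded by $1$ and linear on $[0,1]$. Hence $\alpha$ is nonincreasing, is constant on $[0,1]$, and has the stated bounds. For almost every $s>1$,
$$-\alpha'(s)\le\beta(s)s^{-2}\le g(s)=G\beta'(s),$$
which gives (4.2).

Let $s=\|x\|\le s'=\|x'\|$. Since $\beta(s)\le\beta(s')$, we have $(\alpha(s)-\alpha(s'))s\le\alpha(s')(s'-s)$. Therefore $\|b(x)-b(x')\|\le2\alpha(0)\|x-x'\|$.

Finally, $\psi(s)=\beta(s)-G^{-1}g(R)s$ is nonnegative and nondecreasing on $[0,R]$. By the Cauchy–Schwarz inequality, the left side of (4.3) minus its right side is at least $(\psi(s')-\psi(s))(s'-s)\ge0$. □

We next choose coordinates. Let $\mathcal I=\{(n,j)\in\mathbb Z^2:n\ge1,\ 0\le j\le2^n\}$, and for $k=(n,j)$ put
$$\kappa_k=2^{-n},\qquad v_k=n2^{-n},\qquad\ell_k(\mu)=2^{-n}+i(\mu-j2^{-n}),\quad\mu\in[0,1].$$
Both $(\kappa_k)$ and $v=(v_k)$ are square summable.

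From the orthonormal sequence in Definition 2.3, select distinct vectors as follows. For each $k\in\mathcal I$ take two vectors $e$ with $\sup_{p\in P}|\langle p,e\rangle|\le\kappa_k/2$. For each $n\ge1$ take one vector $f_n$ with $\sup_{p\in P}|\langle p,f_n\rangle|\le2^{-n}$. We identify the closed span of the vectors of the first kind with $X=\ell^2(\mathcal I;\mathbb C)$, regarded as a real Hilbert space, and put $Y=X^\perp$. Then $H=X\oplus Y$, each $f_n$ lies in $Y$, and
$$P\subset P_0:=\{(a,c)\in X\oplus Y:\ |a_k|\le\kappa_k\ \forall k,\quad|\langle c,f_n\rangle|\le2^{-n}\ \forall n\}. \tag{4.4}$$

Let $D_\mu x=(\ell_k(\mu)x_k)_k$ on $X$. Let $K$ be the bounded linear operator on $Y$ that satisfies $Kf_n=2^{-n}R_n^{-1}f_n$ and is the identity on the orthogonal complement of the $f_n$. Put $f=3\sum_n2^{-n}f_n$. For $\mu,t\in[0,1]$, define
$$F_{\mu,t}(x)=D_\mu x+tb(x)-v,\qquad B_t(z)=Kz+tb(z)-f,$$
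$$A_{\mu,t}(x,z)=(F_{\mu,t}(x),B_t(z)).$$
These maps are Lipschitz continuous, uniformly in $\mu$ and $t$. The operators $D_\mu$ and $K$ are monotone. Hence Lemma 4.1 gives, for $u,u'\in H$ of norm at most $R$,
$$\|A_{\mu,t}(u)-A_{\mu,t'}(u)\|\le2|t-t'|, \tag{4.5}$$
$$\langle A_{\mu,t}(u)-A_{\mu,t}(u'),u-u'\rangle\ge tG^{-1}g(R)\|u-u'\|^2. \tag{4.6}$$

On the space $\mathbb C^{\mathcal I}$ of all sequences we use the metric
$$\rho(x,x')=\frac1{1+G}\sup_k\ \kappa_k\,\frac{|x_k-x_k'|}{\sqrt{1+|x_k|^2}\sqrt{1+|x_k'|^2}}.$$
The last fraction is the chordal metric on $\mathbb C$, which is bounded by $1$. Since $\kappa_k\to0$, convergence for $\rho$ is coordinatewise convergence.

The essential feature of the next lemma is that its estimate is uniform in $\mu$ and $t$.

**Lemma 4.2.** *For $\mu\in[0,1]$ and $t\in(0,1]$, the map $A_{\mu,t}$ is a bijection of $H$, and*
$$\rho(x,x')\le\|F_{\mu,t}(x)-F_{\mu,t}(x')\|,\quad\forall x,x'\in X. \tag{4.7}$$

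*Proof.* Injectivity follows from (4.6). For surjectivity, let $D$ be either $D_\mu$ or $K$. It is diagonal, and its entries have positive real parts. Given $y$, put $x^m=(D+mI)^{-1}y$ for $m>0$. Dominated convergence gives $m\|x^m\|\to0$ as $m\to0$. By Lemma 4.1,
$$\frac m{\alpha(0)}\le\frac m{\alpha(\|x^m\|)}\le\frac{m+m\|x^m\|}{\alpha(0)}.$$
The middle expression is continuous in $m$, so it equals $t$ for some $m$. For this $m$ we have $Dx^m+tb(x^m)=y$.

To prove (4.7), assume that $\|x\|\le\|x'\|$, and put
$$m=t\alpha(\|x\|)\ge m'=t\alpha(\|x'\|),\qquad y=(D_\mu+mI)x,\qquad y'=(D_\mu+m'I)x'.$$
Then $y-y'=F_{\mu,t}(x)-F_{\mu,t}(x')$. The diagonal operator $S_m=m(D_\mu+mI)^{-1}$ has entries of absolute value $|1+\ell_k(\mu)/m|^{-1}$. These numbers are at most $1$ and are nondecreasing in $m$. Therefore
$$t\beta(\|x'\|)=\|S_{m'}y'\|\le\|S_my'\|\le\|S_my\|+\|y-y'\|=t\beta(\|x\|)+\|y-y'\|.$$
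By (4.2), $m-m'\le G\|y-y'\|$. The identity
$$(\ell_k(\mu)+m)(x_k-x_k')=y_k-y_k'-(m-m')x_k'$$
now yields $\kappa_k|x_k-x_k'|\le(1+G|x_k'|)\|y-y'\|$, and (4.7) follows. □

For $0<\varepsilon<1$, let $\mathcal P(\varepsilon,r)$ be the class of pairs of Lipschitz continuous operators $h,M:H\to H$ for which there is an $\varepsilon$-kernel $\eta$ such that both are $\eta$-monotone with modulus $r$.

**Theorem 4.3.** *Let $H$ be an infinite-dimensional real Hilbert space, let $P\subset H$ be thin, let $r$ be a modulus with $\int_0^\infty r<\infty$, and let $0<\varepsilon<1$. For $\Omega\subset(0,\infty)\times P$, the following statements are equivalent.*

(a) *$\Omega=\Omega(h,M)$ for some $(h,M)\in\mathcal P(\varepsilon,r)$.*

(b) *$\Omega$ is closed in $(0,\infty)\times H$.*

*In* (a), *the difference $M-h$ can be taken linear and skew-adjoint.*

*Proof.* Theorem 3.1(ii) shows that (a) implies (b). Assume (b), and put $\delta=\varepsilon/5$ and $C=2G/\delta>1$.

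*Step 1. Encoding the prescribed set.* Let $\Omega'$ be the closure in $[0,1]\times H$ of the image of $\Omega$ under
$$(\lambda,p)\longmapsto\Big(\frac\lambda{1+\lambda},\frac p{C(1+\lambda)}\Big). \tag{4.8}$$
This map is a homeomorphism of $(0,\infty)\times H$ onto $(0,1)\times H$. Taking the closure therefore adds only points with first coordinate $0$ or $1$. By (4.4), $\Omega'\subset[0,1]\times P_0$.

Give $\mathbb C^{\mathcal I}\times Y$ the metric $\max\{\rho(x,x'),\|c-c'\|\}$. Define the continuous map
$$\Psi:[0,1]\times H\to\mathbb C^{\mathcal I}\times Y,\qquad\Psi(\mu,a,c)=\bigg(\Big(\frac{a_k+v_k}{\ell_k(\mu)}\Big)_k,\ c\bigg),$$
and put $Z=\Psi(\Omega')$. The cube $\{a\in X:|a_k|\le\kappa_k\ \forall k\}$ is compact, and $\Psi$ retains the coordinate $c$. So every sequence in $\Omega'$ whose image converges has a convergent subsequence. Thus $Z$ is closed.

We claim that, for all $(\mu,q)\in[0,1]\times H$,
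$$\Psi(\mu,q)\in Z\iff(\mu,q)\in\Omega'. \tag{4.9}$$
Suppose that $\Psi(\mu,a,c)=\Psi(\mu',a',c)=(\xi,c)$ with $(\mu',a',c)\in\Omega'$. For each $n$, choose $k=(n,j)$ with $|\mu'-j2^{-n}|\le2^{-n}$. Then
$$|\xi_k|=\frac{|a_k'+v_k|}{|\ell_k(\mu')|}\ge\frac{n-1}2,$$
so $\xi\notin X$. On the other hand, $i(\mu-\mu')\xi=a-a'\in X$. Hence $\mu=\mu'$ and $a=a'$, which proves (4.9).

*Step 2. The operators.* Let $d=\min\{1,\operatorname{dist}(\cdot,Z)\}$, with $d\equiv1$ if $Z$ is empty. For $u=(x,z)\in H$, the map $t\mapsto\delta d(x,B_t(z))$ is a contraction of $[0,1]$. Let $t(u)$ be its fixed point, and define
$$T_\mu(u)=A_{\mu,t(u)}(u),\qquad h=CT_0,\qquad M=CT_1.$$
Since $t(u)$ does not depend on $\mu$, the map $T_\mu$ is affine in $\mu$. Thus
$$h+\lambda M=C(1+\lambda)T_{\lambda/(1+\lambda)},\qquad(M-h)(x,z)=(Cix,0). \tag{4.10}$$

Suppose that $\|u\|\le R_n$ with $n\ge1$, and write $t=t(u)$. For every $(\xi,c)\in Z$,
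$$\|c-B_t(z)\|\ge\langle c-Kz-tb(z)+f,\ f_n\rangle\ge2^{-n}-t.$$
It follows that $t\ge\delta(2^{-n}-t)$, also when $Z$ is empty. Therefore
$$t(u)\ge\delta2^{-n-1}>0,\quad\|u\|\le R_n. \tag{4.11}$$

Now let $t=t(u)$, $t'=t(u')$ and $\nu\in[0,1]$. Since $d$ is $1$-Lipschitz, (4.7) gives
$$|t-t'|\le\delta\|A_{\nu,t}(u)-A_{\nu,t}(u')\|+\delta|t-t'|.$$
So $t(\cdot)$ is Lipschitz continuous, and by (4.5) so are $h$ and $M$. Inserting (4.5) in the last inequality gives $(1-3\delta)|t-t'|\le\delta\|T_\nu(u)-T_\nu(u')\|$. By the choice of $\delta$,
$$2|t(u)-t(u')|\le\varepsilon\|T_\nu(u)-T_\nu(u')\|,\quad\forall\nu\in[0,1]. \tag{4.12}$$
In particular, $T_\nu(u)=T_\nu(u')$ implies $t=t'$, and then $u=u'$ by Lemma 4.2. Every $T_\nu$ is therefore injective.

*Step 3. The kernel.* For $u\ne u'$, let $\pi(u,u')$ be the point of least norm of the segment
$$\{T_\nu(u)-T_\nu(u'):\ \nu\in[0,1]\}.$$
It is nonzero by injectivity, and it changes sign when $u$ and $u'$ are interchanged. It is continuous in $(u,u')$, because the point of least norm of a segment depends continuously on the endpoints. Hence
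$$\eta(u,u')=u-u'+\varepsilon\|u-u'\|\frac{\pi(u,u')}{\|\pi(u,u')\|},\qquad\eta(u,u)=0,$$
defines an $\varepsilon$-kernel.

Fix $u\ne u'$ and $\mu\in[0,1]$. Write $\pi=\pi(u,u')$, $t=t(u)$, $t'=t(u')$ and $R=\max\{\|u\|,\|u'\|\}$, and choose $n$ with $R\in[R_{n-1},R_n]$. The projection inequality gives $\langle T_\mu(u)-T_\mu(u'),\pi\rangle\ge\|\pi\|^2$, while (4.12) gives $2|t-t'|\le\varepsilon\|\pi\|$. Using (4.5), (4.6), (4.11) and (4.1), we obtain
$$\begin{aligned}
\langle T_\mu(u)-T_\mu(u'),\eta(u,u')\rangle
&\ge\langle A_{\mu,t}(u)-A_{\mu,t}(u'),u-u'\rangle+\big(\varepsilon\|\pi\|-2|t-t'|\big)\|u-u'\|\\
&\ge\delta2^{-n-1}G^{-1}g(R)\|u-u'\|^2\\
&\ge C^{-1}r(R)\|u-u'\|^2.
\end{aligned}$$
The cases $\mu=0$ and $\mu=1$ show that $(h,M)\in\mathcal P(\varepsilon,r)$.

*Step 4. The ranges.* Fix $\mu\in[0,1]$ and $q=(a,c)\in H$. For $t\in(0,1]$, put $(x^t,z^t)=A_{\mu,t}^{-1}(q)$. The function $t(\cdot)$ is positive and $B_t(z^t)=c$, so
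$$q\in T_\mu(H)\iff t=\delta d(x^t,c)\ \text{ for some }t\in(0,1]. \tag{4.13}$$
Define $\gamma(t)=(x^t,c)$ for $t>0$ and $\gamma(0)=\Psi(\mu,q)$. For $t,t'>0$, inequality (4.7) yields
$$\rho(x^t,x^{t'})\le\|F_{\mu,t}(x^t)-F_{\mu,t}(x^{t'})\|=|t-t'|\,\|b(x^{t'})\|\le|t-t'|.$$
Also $|\ell_k(\mu)x_k^t-(a_k+v_k)|\le t$ for every $k$, so $\gamma(t)\to\gamma(0)$ as $t\to0$. Thus $\gamma$ is $1$-Lipschitz on $[0,1]$.

The map $t\mapsto\delta d(\gamma(t))$ is consequently a contraction of $[0,1]$. Since $Z$ is closed, its unique fixed point is $0$ exactly when $\gamma(0)\in Z$. By (4.13) and (4.9),
$$q\notin T_\mu(H)\iff(\mu,q)\in\Omega'.$$
In view of (4.8) and (4.10), this says that $\Omega(h,M)=\Omega$. □

**Example 4.4.** Take $r(s)=(e+s)^{-1}(\log(e+s))^{-\theta}$ with $\theta\ge0$. If $\theta\le1$, every pair in $\mathcal P(\varepsilon,r)$ satisfies (1.1). If $\theta>1$, Theorem 4.3 with $\Omega=\{(1,0)\}$ gives a pair in $\mathcal P(\varepsilon,r)$ for which
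$$h(x)+\lambda M(x)=p$$
has exactly one solution for every $(\lambda,p)\ne(1,0)$, although $h+M$ has no zero.

**Remark 4.5.** Thin sets are nowhere dense, so Theorem 3.2(a) shows that the kernel in Theorem 4.3 cannot be uniformly continuous when $\Omega\ne\emptyset$. In particular, it cannot be $x-y$. By Theorem 3.2(b), Example 4.4 has no finite-dimensional counterpart.

Some smallness assumption on $P$ is also necessary. By Theorem 3.1(ii), the range of $h+\lambda M$ is homeomorphic to $H$, whereas the complement of a proper closed subspace of finite codimension is not contractible. Hence a closed subspace is the set of points omitted by some $h+\lambda M$, with $(h,M)\in\mathcal P(\varepsilon,r)$, exactly when its codimension is infinite.

## 5. Exceptional Parameters and a System of Variational Inclusions

We now determine the sets of parameters at which the range condition can fail.

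**Theorem 5.1.** *Let $H$ be separable and infinite dimensional, let $r$ be a modulus with $\int_0^\infty r<\infty$, let $0<\varepsilon<1$, and let $E\subset(0,\infty)$.*

(i) *There is a pair $(h,M)\in\mathcal P(\varepsilon,r)$ with $E(h,M)=E$ if and only if $E$ is analytic.*

(ii) *There is such a pair for which every $h+\lambda M$ omits at most one point if and only if $E$ is Borel.*

*The necessity assertions hold for any kernel $\eta$ and any continuous $h,M:H\to H$ such that $h$ is $\eta$-monotone and $M$ is strictly $\eta$-monotone.*

*Proof.* Under the last assumptions, $(\lambda,x)\mapsto(\lambda,h(x)+\lambda M(x))$ is a continuous injection of the Polish space $(0,\infty)\times H$ into itself. By Lemma 2.5(ii), its image is Borel, and hence so is $\Omega(h,M)$. The projection $E(h,M)$ is therefore analytic. If at most one point is omitted for each $\lambda$, the projection is injective on $\Omega(h,M)$, and $E(h,M)$ is Borel.

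Conversely, write $E=\varphi(F)$, where $F\subset\mathcal N$ is closed and $\varphi:F\to(0,\infty)$ is continuous. If $E$ is Borel, take $\varphi$ injective by Lemma 2.5(i). Let $P$ be a closed subspace of infinite dimension and infinite codimension. Choose in $P$ an orthonormal family $\{e_w\}$ indexed by the nonempty finite sequences of natural numbers, and define
$$J(\omega)=\sum_{n\ge1}2^{-n}e_{(\omega_1,\dots,\omega_n)},\quad\omega\in\mathcal N.$$
If $\omega$ and $\omega'$ first differ in place $n$, then $\|J(\omega)-J(\omega')\|=\sqrt{8/3}\,2^{-n}$. Up to a constant factor, $J$ is thus an isometry for the usual complete metric of $\mathcal N$, and $J(F)$ is closed. It follows that
$$\Omega=\{(\varphi(\omega),J(\omega)):\ \omega\in F\}\subset(0,\infty)\times P$$
is closed in $(0,\infty)\times H$. Its projection is $E$, and it has at most one point over each $\lambda$ when $\varphi$ is injective. Theorem 4.3 supplies the required pair. □

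The operator $h=0$ is admissible in [9], since only $\eta$-monotonicity of $h$ is required there. For this choice, the strict class of [9] need not admit any Borel description.

**Corollary 5.2.** *Let $H$ be separable and infinite dimensional, and let $0<\varepsilon<1$. There is an $\varepsilon$-kernel $\eta$ such that the strictly $H_{0,\eta}$-monotone operators form a non-Borel subset of the Banach space of Lipschitz maps $T:H\to H$, with norm $\|T(0)\|+\operatorname{Lip}(T)$.*

*Proof.* Apply Theorem 5.1(i) to an analytic set $E$ that is not Borel, and let $\eta$ be a kernel for the resulting pair $(h,M)$. The map $\lambda\mapsto h+\lambda M$ is continuous for the given norm, and its values are strictly $\eta$-monotone. The inverse image of the class in question is $(0,\infty)\setminus E$, which is not Borel. □

**Example 5.3.** With its inner maps equal to the identity, the system (4.1) of [9] reads
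$$p_1\in N_1(x,y)+M_1(x),\qquad p_2\in N_2(x,y)+M_2(y).$$
Given an analytic set $E$, take $h$, $M$ and $\eta$ from Theorem 5.1, and put
$$N_1(x,y)=h(x),\qquad N_2(x,y)=-x,\qquad M_1=\lambda M,\qquad M_2=I.$$
Both $M_1$ and $M_2$ are strictly $H_{I,\eta}$-monotone. For $M_1$ this follows from the first paragraph of the proof of Theorem 3.1, with $h=0$. The fixed point reformulation of [9, Lemma 4.1] is therefore available for every $\lambda>0$. The system always has at most one solution, and it is solvable for all $(p_1,p_2)$ exactly when $\lambda\notin E$.

**Remark 5.4.** For Lipschitz operators and regular kernels, Theorems 3.1 and 4.3 determine how far the strong $\eta$-monotonicity used in [9] can be relaxed through a modulus while the resolvent remains everywhere defined. The exact condition is $\int_0^\infty r=\infty$. The kernel in Theorem 4.3 is constructed from the prescribed set, and we do not classify the omitted sets for an arbitrary kernel given in advance.
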